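# Gradient Descent Ascent with Myopic Followers in Min-Max Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a min-max Stackelberg game, the leader's action determines the follower's feasible set. Call the follower *myopic* if, in each round, it takes one ascent step on its own payoff and projects onto its current feasible set. Goktas and Greenwald (2022) stated that a leader who knows the optimal KKT multipliers reaches an $\varepsilon$-equilibrium against such a follower in $O(1/\varepsilon^2)$ rounds. We show that this is false. In smooth convex-concave games, the worst-case complexity of their algorithm is $\Theta(1/\varepsilon^3)$ under the best small constant step sizes, the leader's being at most the follower's.

Our main result is that games with homogeneous utilities and constraints can nevertheless be solved faster than was claimed. Suppose the feasible sets are bounded and the coupling is Lipschitz. Let each follower take either small gradient steps on a smooth utility or proximal steps on any concave one. If the leader steps from a moving average of its past actions, then with suitable constant parameters the average iterate gives an $\varepsilon$-equilibrium in $O(1/\varepsilon)$ rounds, and the last iterate converges. The proof shows that projecting onto a homogeneous constraint simulates knowledge of its multiplier, up to a second-order error.

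The result applies to homothetic Fisher markets with a reserve price, and requires no bound on the elasticity of demand. The reserve price is unnecessary for sufficiently responsive proximal buyers. For piecewise-linear utilities, convergence is geometric. Without the moving average, slow price updates give average-iterate convergence in $O(1/\varepsilon^2)$ rounds. A linear market with two buyers and three goods shows that this is tight for small constant step sizes with a small ratio.

## 1 Introduction

Many problems in learning and economics are min-max games in which the first player's choice restricts the second's:
$$\min_{x\in X}\ \max_{y\in Y:\ g(x,y)\ge 0} f(x,y).$$
These are called **min-max Stackelberg games** [10]. The standard example is a Fisher market, where sellers choose prices and buyers then choose bundles that they can afford.

Goktas and Greenwald [11] asked whether such games can be solved by simultaneous gradient descent ascent (GDA). In their algorithm, GDALO, an oracle gives the leader the optimal Karush-Kuhn-Tucker (KKT) multipliers, and the leader descends the Lagrangian. The follower is **myopic**: it takes one gradient step on $f$ and projects onto its current feasible set.

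In a market, GDALO becomes **myopic best-response dynamics** (MBRD), a tâtonnement whose buyers respect their budgets but never compute their demands. The authors stated an $O(1/\varepsilon^2)$ bound for a random iterate. They left average iterates open, and their experiments suggested the same rate.

The difficulty is that the follower projects onto a moving set, and this motion can sustain an oscillation.

**Example 1.1.** There are three goods in unit supply and two buyers, each with budget $2$. The utilities are $y_{11}+2y_{12}$ and $2y_{22}+y_{23}$, and the equilibrium prices are $(1,2,1)$. Start MBRD at these prices, with the utility-maximizing bundles $(\frac25,\frac45,0)$ and $(0,\frac45,\frac25)$. Let buyers use a small step size $\eta$, and sellers a much smaller step size $\kappa$.

To leading order, the dynamics are those of an oscillator of van der Pol type. Excess demand keeps a constant amplitude forever, and the average price stays at distance $\Omega(\kappa/\eta)$ from equilibrium (Theorem 5.4).

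In this paper, we prove the following bounds on play against myopic followers.

| Games | Leader's rule | Rounds | Measured by |
|---|---|---|---|
| Smooth convex-concave | GDALO | $\Theta(\varepsilon^{-3})$ | error of a random iterate |
| Homogeneous | no memory (MBRD in markets) | $\Theta(\varepsilon^{-2})$ | duality gap of the average |
| Homogeneous | memory | $O(\varepsilon^{-1})$ | duality gap of the average |
| Homothetic piecewise-linear markets | memory | $O(\log\frac1\varepsilon)$ | distance of the last iterate |

The first row requires Assumption 3.1. The others require Assumption 4.1, which in a market amounts to a reserve price, and nonsmooth utilities call for proximal steps. The lower bounds concern small constant step sizes, with $\kappa\le\eta$ in the first row and $\kappa/\eta$ small in the second. Constants depend on the game.

The third row is our main result. The followers remain myopic. The only change is that the leader starts each step from a moving average of its past actions. In a market, each seller posts a reference price plus a markup proportional to the excess demand for its good.

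Goktas and Greenwald used homogeneity to compute the optimal multipliers in closed form. We prove a dynamic counterpart, Lemma 4.2. A myopic follower satisfies the regret inequality of a follower who knows the multiplier, up to a term *quadratic* in its own movement. The leader's memory supplies enough damping to absorb that term.

**Related Work.** Nested GDA solves smooth games with a convex value function in $O(\varepsilon^{-3})$ iterations [10]. Without that convexity or an oracle, the problem is NP-hard [19]. Single-loop methods for coupled constraints find approximate KKT points by updating the multipliers explicitly [20, 21]. When the multipliers are known, the Lagrangian can be solved at rate $O(1/\sqrt T)$ by GDA [16], and at rate $O(1/T)$ by primal-dual splitting if the coupling is bilinear [2]. Splitting has also been applied to Fisher markets [13]. In these methods the follower ascends a Lagrangian, and may violate its constraint along the way.

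Tâtonnement with exactly optimizing buyers converges in complementary CES and Leontief markets [3], and in homothetic markets of bounded elasticity [12]. An extragradient variant is analyzed under bounded elasticity in [9]. In linear markets, constant-step tâtonnement is only guaranteed to reach a neighborhood of equilibrium [5, 15]. Proportional response, in which buyers submit bids, converges for linear and CES utilities [1, 4]. Centralized gradient methods converge geometrically for linear and Leontief utilities [8].

Our leader's rule is not new. It is a damped multiplier update for an augmented Lagrangian [7, 18], and the same moving average appears in smoothed GDA [22]. Our contribution is its analysis against followers who project onto their constraints. We also use three standard techniques: the block argument for two-timescale GDA [23], error bounds in the style of Luo and Tseng [14], and first-order averaging of weakly nonlinear oscillators.

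## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\Pi_K$ for projection onto $K$, and $a_+=\max\{a,0\}$. Superscripts index rounds. A bar denotes the average over rounds $1,\dots,T$. The letters $C$ and $c$ denote positive constants that may change from line to line. *Homogeneous* means positively homogeneous of degree one. For step sizes $\kappa$ (leader) and $\eta$ (follower), we put
$$\gamma=\sqrt{\kappa/\eta},\qquad \tau=\sqrt{\kappa\eta}.$$

**Problem Definition.** Let $Y(x)=\{y\in Y:g(x,y)\ge0\}$. The value function is $V(x)=\max_{y\in Y(x)}f(x,y)$, and $V^*=\min_XV$. The **exploitability** of $x$ is $V(x)-V^*$. For $y\in Y(x)$, define
$$\operatorname{err}(x,y)=\big(V(x)-V^*\big)+\big(V(x)-f(x,y)\big).$$
A pair with $\operatorname{err}\le\varepsilon$ is an $(\varepsilon,\varepsilon)$-Stackelberg equilibrium in the sense of [11].

**Mathematical Preliminaries.** Let $K$ be closed and convex, and let $y^+=\Pi_K(y+\eta\xi)$. Then $y^+$ maximizes both of the following over $y'\in K$:
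$$\xi\cdot y'-\frac{|y'-y|^2}{2\eta}\qquad\text{and}\qquad\Big(\xi-\frac{y^+-y}{\eta}\Big)\cdot y'.$$
If $\xi=\nabla\phi(y)$, where $\phi$ is concave with a $(1/\eta)$-Lipschitz gradient, then
$$\phi(y')-\phi(y^+)\le\frac{|y-y'|^2-|y^+-y'|^2}{2\eta}\qquad\text{for all }y'\in K.\tag{1}$$

We also use a theorem of Robinson [17]. Suppose the graph of a set-valued map $\mathcal T$ is a finite union of polyhedra, and $\mathcal T^{-1}(0)\neq\emptyset$. Then there are $C,c>0$ such that $\operatorname{dist}(x,\mathcal T^{-1}(0))\le C|v|$ whenever $v\in\mathcal T(x)$ and $|v|\le c$.

## 3 (Simultaneous) GDA with a Lagrangian Oracle

We begin with general games.

**Assumption 3.1.**

1. $X$ and $Y$ are compact and convex.
2. $f$ and the components of $g$ are continuously differentiable and convex-concave.
3. $\nabla_yf$ is $M$-Lipschitz, with $M\ge1$.
4. For every $x\in X$, some $y\in Y$ has $g(x,y)>0$.

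A Lagrangian oracle returns $\lambda^*\ge0$ such that $L=f+\lambda^*\cdot g$ satisfies $\min_X\max_YL=V^*$.

> **Algorithm 1 (GDALO [11]).** For $t=0,1,\dots$:
>
> 1. $x^{t+1}=\Pi_X\big(x^t-\kappa\nabla_xL(x^t,y^t)\big)$
> 2. $y^{t+1}=\Pi_{Y(x^t)}\big(y^t+\eta\nabla_yf(x^t,y^t)\big)$

**Example 3.2.** Let $X=[-1,1]\times[0,1]$ and $Y=[-1,1]\times[-2,0]$. The objective is $f=x_1y_1+x_2+y_2/2$, and the constraints are $y_2\le x_1$ and $y_2\le-x_1$. Then $V=|x_1|/2+x_2$, and $\lambda^*=(\frac14,\frac14)$ gives $L=x_1y_1+x_2$.

The pair $(x_1,y_1)$ rotates, as it does under ordinary GDA. Averaging normally cancels such a rotation. Here the constraints force $y_2^{t+1}\le-|x_1^t|$, so the follower loses on both halves of each turn.

The next theorem, proved in Appendix A, shows that this example is the worst case.

**Theorem 3.3.**

(a) *Under Assumption 3.1, there is a constant $C$ such that for all $\kappa\le\eta\le1/M$ and all $T$, GDALO satisfies*
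$$\frac1T\sum_{t=0}^{T-1}\operatorname{err}(x^t,y^{t+1})\le C\Big(\sqrt{\kappa/\eta}+\frac1{\kappa T}\Big).$$

(b) *In Example 3.2, there are two initial points and a constant $c>0$ with the following property. For all $\kappa\le\eta\le c$ and all $T$, from one of these points, both the average in (a) and $\big|\frac1T\sum_{t=1}^Tf(x^t,y^t)-V^*\big|$ are at least*
$$c\Big(\sqrt{\kappa/\eta}+\min\Big\{1,\frac1{\kappa T}\Big\}\Big).$$

The best rate in this range of step sizes is therefore $\Theta(T^{-1/3})$. With $\kappa=\eta=T^{-1/2}$, the expected payoff stays a constant away from $V^*$, contrary to the convergence theorem for GDALO in [11]. The proof there applies nonexpansiveness of $\Pi_{Y(x^t)}$ to a comparison point that need not lie in $Y(x^t)$.

## 4 GDA with Memory in Homogeneous Games

We now prove our main result. Consider games with $n$ followers of the form
$$\min_{p\in P}\ \max_{y_i\in Y_i(p),\ i\le n}\ f(p,y),\qquad f(p,y)=h(p)+\sum_{i=1}^nU_i(y_i).$$
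Here $U_i=b_i\log u_i$ with $b_i>0$, and $Y_i(p)=\{y\in\mathbb R^m_+:c_i(p,y)\le b_i\}$. This is the logarithmic form for which [11] gives a closed-form oracle, restricted to utilities that do not depend on the leader's action.

**Assumption 4.1.**

1. $P$ is compact and convex, with diameter $D$, and $h$ is convex and Lipschitz.
2. Each $u_i:\mathbb R^m_+\to\mathbb R_+$ is continuous, concave, homogeneous, and not identically zero.
3. Each $c_i$ is continuous, concave in $p$, and convex and homogeneous in $y$. For some $\ell>0$,
$$|c_i(p,y)-c_i(p',y)-c_i(p,y')+c_i(p',y')|\le\ell\,|p-p'|\,|y-y'|.$$
4. For some $R$, we have $c_i(p,y)\ge b_i|y|/R$. Thus feasible bundles have norm at most $R$.

We call $u_i$ **smooth** if, for every $\upsilon>0$, the function $U_i$ has a bounded Lipschitz gradient on
$$K_i(\upsilon)=\{y\ge0:|y|\le R,\ u_i(y)\ge\upsilon\}.$$
Linear, Cobb-Douglas and complementary CES utilities are smooth.

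Put $B=\sum_ib_i$. The Lagrangian with all multipliers equal to one is
$$L(p,y)=h(p)+\sum_iL_i(p,y_i),\qquad L_i(p,y_i)=U_i(y_i)+b_i-c_i(p,y_i).$$
When all $|y_i|\le R$, it is $\Lambda$-Lipschitz in $p$, where $\Lambda=\operatorname{Lip}(h)+n\ell R$.

Along any ray of positive utility, $L_i(p,\cdot)$ is largest where $c_i=b_i$. Hence $V(p)=\max_{y\ge0}L(p,y)$. All best responses lie in $K_i(\upsilon)$ for some $\upsilon>0$, so $L$ has a saddle point by the minimax theorem. Every saddle point is a Stackelberg equilibrium.

We measure progress by the duality gap
$$\operatorname{gap}(p,y)=V(p)-\min_{p'\in P}L(p',y).$$
It bounds the exploitability of $p$. Moreover, rescaling each $y_i$ to cost $b_i$ gives a feasible pair with $\operatorname{err}\le2\operatorname{gap}(p,y)$.

> **Algorithm 2 (GDA with Memory).** Choose step sizes $\kappa,\eta_i>0$ and a weight $\alpha\in(0,1]$. Start from $w^0=p^0\in P$ and $y_i^0\in Y_i(p^0)$ with $u_i(y_i^0)>0$. For $t=0,1,\dots$:
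>
> 1. $p^{t+1}=\arg\min_{p\in P}\ L(p,y^t)+|p-w^t|^2/(2\kappa)$
> 2. $y_i^{t+1}=\Pi_{Y_i(p^t)}\big(y_i^t+\eta_i\xi_i^t\big)$ for each $i$
> 3. $w^{t+1}=(1-\alpha)w^t+\alpha p^{t+1}$

Steps 1 and 2 are simultaneous. We allow any mixture of two kinds of myopic follower.

- An **explicit** follower uses $\xi_i^t=\nabla U_i(y_i^t)$, exactly as in GDALO.
- A **proximal** follower maximizes $U_i(y)-|y-y_i^t|^2/(2\eta_i)$ over $Y_i(p^t)$. This models a buyer with a quadratic cost of changing its bundle. By the subdifferential sum rule, it is Step 2 with $\xi_i^t$ a supergradient of $U_i$ at $y_i^{t+1}$.

When $L$ is affine in $p$, Step 1 is a projected gradient step from $w^t$. If in addition $\alpha=1$ and the followers are explicit, Algorithm 2 is GDALO.

The key to the analysis concerns a single step $y\mapsto y^+$ of a single follower. We drop the index on $b,\eta,u,U,c$ and write $\Delta=y^+-y$. Call an explicit step **safe** if
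$$\eta|\xi|\le R\qquad\text{and}\qquad U(y^+)\ge U(y)+\xi\cdot\Delta-\frac{|\Delta|^2}{2\eta}.$$

**Lemma 4.2 (the constraint simulates the oracle).** *Consider a proximal or safe explicit step against $p$. For every $y'\ge0$, feasible or not,*
$$L_i(p,y')-L_i(p,y^+)\le\frac{|y-y'|^2-|y^+-y'|^2}{2\eta}+\frac{18\,(\Delta\cdot y')^2}{\eta^2b}.$$
*For a proximal step, $|\Delta|^2/(2\eta)$ may be subtracted from the right side.*

Apart from the last term, this is inequality (1) for ascent on the Lagrangian with no budget constraint. To state the main theorem, define
$$N=8+144\max_i\frac{R^2}{\eta_ib_i},\qquad\sigma^2=\ell^2\sum_i\Big(\eta_i+\frac{4R^4}{\eta_ib_i^2}\Big),$$
$$\kappa_0=\min\Big\{\frac1{256\sigma^2},\ \min_i\frac{\eta_ib_i^2}{16\Lambda\ell R^3}\Big\},\qquad\Gamma=B+\Lambda D+|V^*-f(p^0,y^0)|.$$

**Theorem 4.3.** *Under Assumption 4.1, there is $\eta_{\max}>0$, depending only on the game and the initial point, such that the following holds. Suppose each follower is either proximal, with any $\eta_i>0$, or explicit, with a smooth utility and $\eta_i\le\eta_{\max}$. If $\kappa\le\kappa_0$, then for all $T$,*
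$$\operatorname{gap}(\bar p,\bar y)\le\frac1T\Big(\frac{D^2}{2\alpha\kappa}+4N\Gamma\Big)+\frac{(3N\alpha-1)_+}{2}\,\kappa\Lambda^2.\tag{2}$$

(a) *If $\alpha\le1/(6N)$, the gap is $O(1/T)$. Moreover, $\sum_t\operatorname{err}(p^t,y^{t+1})^2<\infty$, and $(p^t,y^t)$ converges to a saddle point of $L$.*

(b) *If $\alpha=1$ and $\kappa=\kappa_0/\sqrt T$, the gap is $O(1/\sqrt T)$.*

In part (a), no parameter depends on the horizon or on the target accuracy. The proofs are in Appendix B.

## 5 Application to Fisher Markets

A homothetic Fisher market has $m$ goods in unit supply and $n$ buyers. Buyer $i$ has budget $b_i$ and a utility $u_i$ as in Assumption 4.1(2). Excess demand is $z(y)=\sum_iy_i-\mathbf 1$.

A pair $(p,y)$ is an **equilibrium with reserve price $r$** if:

- every price is at least $r$;
- each $y_i$ maximizes $u_i$ subject to $p\cdot y_i\le b_i$;
- $z(y)\le0$, with $z_j(y)=0$ whenever $p_j>r$.

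For $r=0$ this is a competitive equilibrium, and one exists [6].

The market is the game of Section 4 with $h(p)=\mathbf 1\cdot p$, $c_i(p,y)=p\cdot y$ and $P=[r,2B]^m$, where $0\le r\le B$. The leader's rule separates across sellers:
$$p_j^{t+1}=\Pi_{[r,2B]}\big(w_j^t+\kappa z_j(y^t)\big),\qquad w_j^{t+1}=(1-\alpha)w_j^t+\alpha p_j^{t+1}.$$
In each round, a seller observes only the demand for its own good. A buyer observes only the posted prices, and chooses a bundle affordable at those prices. With $\alpha=1$ and explicit buyers, this is GDALO applied to the market, which is what we mean by MBRD.

For $r>0$, Assumption 4.1 holds with $\ell=1$ and $R=\max_ib_i/r$. All results of this section are proved in Appendix C.

**Corollary 5.1.** *Let $0<r\le B$, and assume the hypotheses of Theorem 4.3(a). Then prices and allocations converge to an equilibrium with reserve price $r$. The limit is a competitive equilibrium whenever the market has one with all prices at least $r$.*

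*The exploitability of $\bar p$ and the overdemand $\sum_jz_j(\bar y)_+$ are $O(1/T)$. Under the hypotheses of Theorem 4.3(b), they are $O(1/\sqrt T)$.*

The last statement gives the average-iterate rate suggested by the experiments in [11], provided that prices move much more slowly than bundles.

For proximal buyers, $N$ and $\kappa_0$ do not depend on the utilities. Suppose also that $y_i^0=b_i\mathbf 1/(p^0\cdot\mathbf 1)$. Utilities are nondecreasing and equilibrium bundles are at most $\mathbf 1$, so each buyer starts with at least a fraction $b_i/(2Bm)$ of its equilibrium utility. The bound (2) is then uniform over all homothetic preferences, from linear to Leontief.

If proximal buyers are responsive enough, the reserve price can be dropped.

**Theorem 5.2.** *Consider any homothetic Fisher market, with $r=0$. Let all buyers be proximal with $\eta_ib_i\ge72m$, and let $\kappa\sum_i\eta_i\le1/256$ and $\alpha\le1/12$. Then prices and allocations converge to a competitive equilibrium, and the overdemand of $\bar y$ is $O(1/T)$.*

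Linear and Leontief markets enjoy a much faster rate.

**Theorem 5.3.** *Suppose each $u_i$ is a minimum of finitely many linear functions. Assume either that $r>0$ and the hypotheses of Theorem 4.3(a) hold, or that the hypotheses of Theorem 5.2 hold. Then the distance from $(p^t,y^t)$ to its limit is at most $Ce^{-ct}$. The constants depend on the market, the parameters and the initial point.*

Finally, the fast rates do require a change to the sellers' rule.

**Theorem 5.4.** *Run MBRD in the market of Example 1.1, with $r=\frac12$ and a common buyer step size $\eta$. There are $c,C>0$ such that the following hold whenever $\eta\le c$ and $\kappa\le c\eta$.*

(a) *From the initial point of Example 1.1, for every $T\ge C/\kappa$,*
$$\frac1T\sum_{t=1}^Tz_2(y^t)^2\ge\frac1{10}\qquad\text{and}\qquad V(\bar p)-V^*\ge\frac{\kappa}{10\eta}.$$

(b) *From a second fixed initial point, $\operatorname{gap}(\bar p,\bar y)\ge\min\{\frac14,\frac1{2\kappa T}\}$ for every $T$.*

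*Consequently, for all step sizes in this range, the gap is $\Omega(1/\sqrt T)$ from one of the two points.*

Part (a) also settles the case of equal step sizes. Multiplying budgets and prices by $k$ has the effect of replacing $(\kappa,\eta)$ by $(\kappa/k,k\eta)$. For a large fixed $k$, we thus obtain a linear market in which $\kappa=\eta=T^{-1/2}$ fails as $T\to\infty$. A random iterate does not approximately clear the market, and the average price does not approach equilibrium. This orbit never meets the boundary of $P$, so the failure is not caused by the price bounds.

## 6 Conclusion

A myopic follower that projects onto a moving constraint does not have the usual regret guarantee, and GDALO is slower than was believed. When utilities and constraints are homogeneous, the guarantee returns, up to a second-order term. Under Assumption 4.1, a leader with one vector of memory absorbs that term and obtains an $O(1/T)$ rate together with last-iterate convergence.

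We have not analyzed explicit subgradient steps on nonsmooth utilities, and our lower bounds do not cover time-varying step sizes. It also remains open whether another first-order rule for the leader can beat $T^{-1/3}$, independently of the dimension, against a myopic follower in general games.

## A Omitted Proofs of Section 3

**Proof of Theorem 3.3(a).** Choose $x^*$ with $\max_YL(x^*,\cdot)=V^*$. The regret bound for online gradient descent gives
$$\frac1T\sum_{t=1}^TL(x^t,y^t)\le V^*+C\Big(\kappa+\frac1{\kappa T}\Big).$$
We have $y^t\in Y(x^{t-1})$ and $|x^t-x^{t-1}|\le C\kappa$. Hence $f(x^{t-1},y^t)\le L(x^t,y^t)+C\kappa$, and the same bound holds for the average of $f(x^{t-1},y^t)$.

Since $\operatorname{err}=2(V-f)+(f-V^*)$ and $\kappa\le\gamma$, it remains to bound the average of $V-f$. We may assume that $\gamma$ is small, because $\operatorname{err}$ is bounded.

By compactness, Slater's condition holds with a uniform margin. Mix a best response to $x$ with a Slater point for $x$, giving the latter weight $C\delta$. The mixture is feasible for every $x'$ within distance $\delta$ of $x$, and it earns at least $V(x)-O(\delta)$ there. In particular, $V$ is Lipschitz.

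Split time into blocks of $\lceil1/\tau\rceil$ rounds. Within a block, $x^t$ moves by $O(\gamma)$. So a single point $y'$ is feasible throughout the block and satisfies $f(x^t,y')\ge V(x^t)-C\gamma$. Summing (1) over each block gives
$$\sum_{t=0}^{T-1}\big(V(x^t)-f(x^t,y^{t+1})\big)\le C\gamma T+\frac{C(\tau T+1)}{\eta}.$$
The claim follows from $\tau/\eta=\gamma$ and $\kappa\le\eta$. ∎

**Proof of Theorem 3.3(b).** Let $\eta\le\frac14$, so that $\tau\le\frac14$.

First start from $x=(0,0)$ and $y=(1,0)$, and put $q=x_1/\gamma$. Then $x_2$ stays at $0$. The pair $(q,y_1)$ moves to $(q-\tau y_1,\ y_1+\tau q)$ and is then clipped to $[-1/\gamma,1/\gamma]\times[-1,1]$. An unclipped step increases the norm, and a clipped step ends with norm at least one. So $q^2+y_1^2\ge1$ in every round.

While $|q|\le\frac12$, the coordinate $y_1$ keeps its sign and satisfies $|y_1|\ge\frac34$. Hence $q$ leaves this strip within $2/\tau$ rounds. It moves by at most $\tau$ per round, so it then has $|q|\ge\frac14$ for at least $1/(4\tau)$ rounds. For $T\ge4/\tau$, this gives
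$$\frac1T\sum_{t=0}^{T-1}|x_1^t|\ge c\gamma.$$
The average error is at least half of the left side.

The leader's regret against $x_1=0$ gives $\sum_{t=1}^Tx_1^ty_1^t\le\kappa T$. Feasibility gives $y_2^t\le-|x_1^{t-1}|$. So the average of $f(x^t,y^t)$ is at most $\kappa-c\gamma/2$. Since $\kappa\le\eta\gamma$, this is at most $-c\gamma/4$ for small $\eta$, whereas $V^*=0$.

Next start from $x=(0,1)$ and $y=(0,0)$. Only $x_2^t=(1-\kappa t)_+$ changes, so both quantities are at least $c\min\{1,1/(\kappa T)\}$. This bound is a constant when $T<4/\tau\le4/\kappa$. Choosing the initial point with the larger bound proves the claim. ∎

## B Omitted Proofs of Section 4

**Lemma B.1.** *If $\mu,a\ge0$ and $\mu a+e>0$, then*
$$\log(\mu a+e)+2-\mu-a-e\le18e^2.$$

*Proof.* Put $s=(\mu+a)/2$ and $x=\sqrt{s^2+e}$. Since $\mu a\le s^2$, the left side is at most
$$\phi=2\log x+2-2s+s^2-x^2=(s-1)^2-(x-1)^2-2(x-1-\log x).$$
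If $s+x\le\frac13$, then $\phi\le2\log x+2<0$.

Otherwise, let $k=\max\{1,x\}$ and $\delta=s-x=-e/(s+x)$. Using $x-1-\log x\ge(x-1)^2/(2k)$, we get
$$\phi\le\delta^2+2\delta(x-1)-\frac{(x-1)^2}k\le(1+k)\delta^2=\frac{1+k}{(s+x)^2}\,e^2.$$
The last fraction is at most $2$ if $x\ge1$, and at most $18$ if $x<1$. ∎

**Proof of Lemma 4.2.** Let $\hat y$ be the point at which the supergradient $\xi$ is taken. Put $\iota=1$ for an explicit step and $\iota=0$ for a proximal step. In both cases,
$$U(y^+)\ge U(\hat y)+\xi\cdot(y^+-\hat y)-\iota\,\frac{|\Delta|^2}{2\eta}.\tag{3}$$

We may assume $u(y')>0$. Homogeneity gives $U(ky')=U(y')+b\log k$. Apply the supergradient inequality along the rays through $\hat y$ and through $y'$, and optimize over $k$. This yields
$$\xi\cdot\hat y=b,\qquad U(y')\le U(\hat y)+b\log(\xi\cdot y'/b).\tag{4}$$

The point $y^+$ maximizes $(\xi-\Delta/\eta)\cdot y''$ over feasible $y''$. Write the maximum as $\mu b$. Then $\mu\ge0$, because $0$ is feasible. Since $c$ is nonnegative and homogeneous,
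$$(\xi-\Delta/\eta)\cdot y^+=\mu b,\qquad(\xi-\Delta/\eta)\cdot y''\le\mu\,c(p,y'')\quad\text{for all }y''\ge0.\tag{5}$$

Put $a=c(p,y')/b$ and $e=\Delta\cdot y'/(\eta b)$. By (5), $\xi\cdot y'\le b(\mu a+e)$. Combining (3), (4), (5) and $c(p,y^+)\le b$, we obtain
$$L_i(p,y')-L_i(p,y^+)\le b\big[\log(\mu a+e)+2-\mu-a\big]-\frac{\Delta\cdot y^+}\eta+\iota\,\frac{|\Delta|^2}{2\eta}.$$
By Lemma B.1, the right side is at most
$$\frac{\Delta\cdot(y'-y^+)}{\eta}+18be^2+\iota\,\frac{|\Delta|^2}{2\eta}.$$
Finally, $2\Delta\cdot(y'-y^+)=|y-y'|^2-|y^+-y'|^2-|\Delta|^2$. ∎

For proximal steps, this proof uses Assumption 4.1(4) only through $c\ge0$.

We record three further consequences. Let $s^+=b-c(p,y^+)$ be the slack. Taking $y''=y^+$ in (5) gives $\mu s^+=0$. Also, (4) and (5) give $b(1-\mu)=\Delta\cdot y^+/\eta-\xi\cdot(y^+-\hat y)$. Therefore
$$|1-\mu|\le\frac{2R|\Delta|}{\eta b},\qquad s^+\le b(1-\mu)^2.\tag{6}$$
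Both kinds of step satisfy $U(y^+)-U(y)\ge\xi\cdot\Delta-|\Delta|^2/(2\eta)$. Taking $y''=y$ in (5), we get
$$U(y^+)-U(y)\ge\frac{|\Delta|^2}{2\eta}+\mu\big(c(p,y^+)-c(p,y)\big).\tag{7}$$

For the leader, put $d^t=(p^{t+1}-w^t)/\kappa$. The optimality condition in Step 1 is
$$L(p^{t+1},y^t)-L(p',y^t)\le d^t\cdot(p'-p^{t+1})\qquad\text{for all }p'\in P.\tag{8}$$
Taking $p'=w^t$ gives $|d^t|\le\Lambda$. Moreover,
$$w^{t+1}-w^t=\alpha\kappa d^t,\qquad p^{t+1}-p^t=\kappa\big(d^t-(1-\alpha)d^{t-1}\big),\tag{9}$$
where $d^{-1}=0$. So the leader moves by at most $2\kappa\Lambda$ per round.

**Lemma B.2.** *There is $\eta_{\max}>0$ such that, under the hypotheses of Theorem 4.3, every explicit step is well defined and safe.*

*Proof.* Fix an explicit follower. Choose $\upsilon>0$ such that $u(y^0)\ge\upsilon$ and utility $4\upsilon$ is attainable against every $p\in P$. Let $H$ bound both the gradient of $U$ and its Lipschitz constant on $K_i(\upsilon/2)$.

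Take $\eta_{\max}$ so small that every $\eta\le\eta_{\max}$ has the following properties:

- $\eta H\le\min\{1,R\}$;
- $\lambda:=\eta b/(4R^2)\le1$;
- on the ball of radius $R$, the function $u$ varies by at most $\upsilon/2$ over distance $\eta(H+b/R)$.

We show by induction that $u(y^t)\ge\upsilon$. Since $\kappa\le\kappa_0$,
$$c(p^t,y^t)\le b+2\kappa\Lambda\ell R\le b(1+\lambda/2).$$
Let $y^\circ$ be a best response to $p^t$, and put $y'=(1-\lambda)y^t+\lambda y^\circ/2$. Then $y'\in Y_i(p^t)$, $u(y')\ge(1+\lambda)\upsilon$, and $|y'-y^t|\le2\lambda R$.

Nonexpansiveness of the projection gives $|\Delta|\le\eta H+4\lambda R=\eta(H+b/R)$. Thus $y^{t+1}$ lies in the convex set $K_i(\upsilon/2)$, and the step is safe. Safety, the maximizing property of the projection, and concavity now give
$$U(y^{t+1})\ge U(y')-\frac{|y'-y^t|^2}{2\eta}\ge b\log\upsilon+b\log(1+\lambda)-\frac{b\lambda}2\ge b\log\upsilon.\qquad∎$$

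**Proof of Theorem 4.3.** Write $\|y\|^2=\sum_i|y_i|^2/\eta_i$. We measure movement by
$$A_t=\|y^{t+1}-y^t\|^2,\qquad Q_t=\frac{|p^{t+1}-p^t|^2}\kappa,\qquad Z_t=A_t+Q_t,\qquad W_t=\kappa|d^t|^2.$$
Let $s_i^t=b_i-c_i(p^{t-1},y_i^t)$ and $s^t=\sum_is_i^t$. Put $\mathcal L_t=L(p^t,y^t)$, and define
$$F_t=L(p^t,y^{t+1})-\mathcal L_t,\qquad G_t=L(p^{t+1},y^t)-\mathcal L_t,\qquad J_t=\mathcal L_{t+1}-\mathcal L_t-F_t-G_t.$$
By Cauchy-Schwarz, each cross term below is at most $\sigma\sqrt{\kappa AQ}\le(A+Q)/32$, with the time indices shown. In particular, Assumption 4.1(3) gives $|J_t|\le Z_t/32$. From now on, $t\ge1$.

*Step 1: the followers' progress.* By (7), follower $i$ contributes to $F_t$ at least
$$\frac{|\Delta_i|^2}{2\eta_i}+(\mu_i-1)(s_i^t-s_i^{t+1})-(\mu_i-1)\big(c_i(p^t,y_i^t)-c_i(p^{t-1},y_i^t)\big).$$
The middle term is at least $s_i^{t+1}-s_i^t$, since $\mu_is_i^{t+1}=0$ and $\mu_is_i^t\ge0$. By (6), the last term has absolute value at most $2\ell R^2|\Delta_i|\,|p^t-p^{t-1}|/(\eta_ib_i)$. Hence
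$$F_t\ge\frac{A_t}2+s^{t+1}-s^t-\frac{A_t+Q_{t-1}}{32}.\tag{10}$$

*Step 2: the leader's progress.* Apply (8) in round $t-1$ with $p'=p^{t+1}$. Then use Assumption 4.1(3) to replace $y^{t-1}$ by $y^t$. This gives
$$G_t\ge-d^{t-1}\cdot(p^{t+1}-p^t)-\frac{Q_t+A_{t-1}}{32}.$$
By (9), the first term on the right equals
$$\tfrac12(W_{t-1}-W_t)+\tfrac\kappa2|d^t-d^{t-1}|^2-\alpha W_{t-1}.$$
Also by (9), $Q_t\le2\kappa|d^t-d^{t-1}|^2+2\alpha W_{t-1}$. Hence
$$G_t\ge\frac{W_{t-1}-W_t}2+\frac{Q_t}4-\frac{3\alpha}2W_{t-1}-\frac{Q_t+A_{t-1}}{32}.\tag{11}$$

*Step 3: regret.* Fix $p'\in P$ and $y'$ with all $|y_i'|\le R$. Put
$$\operatorname{Gap}_t=L(p^t,y')-L(p',y^t),\qquad\Phi_t=\frac{\|y^t-y'\|^2}2+\frac{|w^t-p'|^2}{2\alpha\kappa}.$$
By (9), the right side of (8) equals
$$\frac{|w^t-p'|^2-|w^{t+1}-p'|^2}{2\alpha\kappa}-\Big(1-\frac\alpha2\Big)W_t.$$
Add Lemma 4.2 for all followers, and use $18R^2/(\eta_ib_i)\le N/8$. The result is
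$$\operatorname{Gap}_t\le\Phi_t-\Phi_{t+1}-\frac{W_t}2+\frac N8A_t+F_t-G_t.\tag{12}$$

*Step 4: the potential.* We use the identity
$$F_t-G_t=(N-1)(\mathcal L_{t+1}-\mathcal L_t-J_t)-(N-2)F_t-NG_t.$$
Substitute it into (12), and then apply (10) and (11). Since $N\ge8$, the terms in $A$ and $Q$ total at most
$$-\frac N4Z_t+\frac N{16}Z_t+\frac N{32}Z_{t-1}\le-Z_t+\frac N{32}(Z_{t-1}-Z_t).$$
We obtain
$$\operatorname{Gap}_t+Z_t+\frac{1-3N\alpha}2\,W_t\le E_t-E_{t+1},\tag{13}$$
where $E_t=\Phi_t+\Psi_t$ and
$$\Psi_t=(N-1)(V^*-\mathcal L_t)+(N-2)s^t+\frac N{32}Z_{t-1}+\frac N2(3\alpha-1)W_{t-1}.$$
Note that $\Psi_t$ does not depend on $(p',y')$.

*Step 5: averages.* We have $\mathcal L_t\le V^*+\Lambda D$ and $W_t\le\min\{\Lambda D,\kappa\Lambda^2\}$. Thus $E_t\ge-\frac32N\Gamma$ for all $t$.

Since $y^0$ is feasible for $p^0$, inequality (7) gives
$$f(p^0,y^0)+A_0/2\le f(p^0,y^1)\le V^*+\Lambda D.$$
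So $A_0\le2\Gamma$. Also $Q_0=W_0\le\Gamma$, and $\mathcal L_1\ge f(p^0,y^0)+s^1-\Lambda D$. These bounds give $\Psi_1\le(2+\frac3{32})N\Gamma$. In addition, $\frac12\|y^1-y'\|^2\le\sum_i2R^2/\eta_i\le NB/72$. Altogether,
$$E_1-E_{T+1}\le\frac{D^2}{2\alpha\kappa}+4N\Gamma.$$
Sum (13) over $t=1,\dots,T$. Take $y'$ to be a best response to $\bar p$, and $p'$ a minimizer of $L(\cdot,\bar y)$. Since $L$ is convex-concave, (2) follows. This proves (b) and the rate in (a).

*Step 6: the last iterate.* Let $\alpha\le1/(6N)$. If $(p',y')$ is a saddle point, then $\operatorname{Gap}_t\ge0$, so
$$Z_t+W_t/4\le E_t-E_{t+1}.\tag{14}$$
Hence $\sum_t(Z_t+W_t)<\infty$.

Passing to the limit in Lemma 4.2 and in (8) shows that every limit point of $(p^t,y^t)$ is a saddle point. Therefore $\mathcal L_t\to V^*$. Also $s^t\to0$ by (6), and $w^t-p^t=-(1-\alpha)\kappa d^{t-1}\to0$. It follows that $\Psi_t\to0$.

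Now take $(p',y')$ to be a limit point. Then $E_t$ is nonincreasing and tends to zero along a subsequence. So $\Phi_t\to0$, and the whole sequence converges.

Finally, Lemma 4.2, with $y'$ a best response to $p^t$, and (6) give
$$V(p^t)-f(p^t,y^{t+1})\le C\sqrt{A_t}.$$
Apply (8) in round $t-1$ with $p'$ a minimizer of $V$, and use Assumption 4.1(3) to replace $y^{t-1}$ by $y^{t+1}$. This gives
$$f(p^t,y^{t+1})-V^*\le C\big(\sqrt{W_{t-1}}+\sqrt{A_{t-1}}+\sqrt{A_t}\big).$$
So the squared errors are summable. ∎

## C Omitted Proofs of Section 5

In a market, $L(p,y)=\sum_iU_i(y_i)+B-p\cdot z(y)$. We write $\mathcal N_P(p)$ for the normal cone of $P$ at $p$.

**Proof of Corollary 5.1.** At a saddle point $(p,y)$, each $y_i$ is optimal and costs $b_i$, and $z(y)\in\mathcal N_P(p)$. If $p_j>r$, then $z_j\ge0$. Total spending is $B$, so $p_j\le B<2B$, which forces $z_j=0$. If $p_j=r$, then $z_j\le0$. Thus saddle points are equilibria with reserve price $r$. This argument also applies when $r=0$.

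Suppose a competitive equilibrium $(p^*,y^*)$ has all prices at least $r>0$. It is a saddle point, so $(p,y^*)$ is one too. Since $z(y^*)=0$, we get $p\cdot\mathbf 1=B$. Therefore $p\cdot z(y)=0$, and $z(y)=0$.

For the overdemand, take any saddle price $p^*$. Form $p'\in P$ by adding $B$ to each coordinate with $z_j(\bar y)>0$. Then
$$B\sum_jz_j(\bar y)_+=L(p^*,\bar y)-L(p',\bar y)\le V^*-L(p',\bar y)\le\operatorname{gap}(\bar p,\bar y).\tag{15}$$
Theorem 4.3 now gives all the claims. ∎

**Proof of Theorem 5.2.** Competitive equilibria are saddle points, and we write $V^*$ for the saddle value. All saddle points satisfy $|y_i^*|^2\le m$. For proximal buyers, Lemma 4.2, inequality (11) and the bound on $J_t$ do not involve $R$.

Take $y'=y^*$ in the proximal form of Lemma 4.2. Since $18m/(\eta_ib_i)\le\frac14$, inequality (12) holds with $-A_t/4$ in place of $NA_t/8$. Substitute $F_t-G_t=\mathcal L_{t+1}-\mathcal L_t-J_t-2G_t$, and apply (11). For $\alpha\le1/12$, this gives
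$$\operatorname{Gap}_t+\frac{Z_t}8+\frac{W_t}4\le E_t-E_{t+1},\tag{16}$$
where now $E_t=\Phi_t+\Psi_t$ with
$$\Psi_t=V^*-\mathcal L_t+\frac{A_{t-1}}{16}+(3\alpha-1)W_{t-1}.$$

We have $V^*-\mathcal L_t\ge-D|z(y^t)|$ and $W_t\le D^2/\kappa$. Hence
$$E_t\ge\tfrac12\|y^t-y^*\|^2-C(1+\|y^t\|).$$
When $p'$ is a saddle price, $E_t$ is nonincreasing, so the iterates are bounded. The convergence argument in Step 6 then applies, with (16) in place of (14).

Summing (16) for arbitrary $p'\in P$ gives $V^*-L(p',\bar y)\le C/T$. The first inequality in (15) then bounds the overdemand. ∎

**Proof of Theorem 5.3.** The iterates converge, so they are bounded, and their utilities are bounded away from zero. Let $S$ be the compact set of saddle points. Put
$$\delta_t=\operatorname{dist}\big((p^t,y^t),S\big),\qquad\rho_t^2=Z_{t-1}+W_{t-1}.$$
Both tend to zero. The superdifferential of $u_i$ is
$$\partial u_i(y)=\{a:\ a\cdot y'\ge u_i(y')\text{ for all }y'\ge0,\ \ a\cdot y=u_i(y)\}.$$
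A pair $(p,y)$ lies in $S$ exactly when $z(y)\in\mathcal N_P(p)$ and $p\in\frac{b_i}{u_i(y_i)}\partial u_i(y_i)$ for all $i$.

*The iterates nearly satisfy these conditions.* By (4) and (5), the vector $\mu_ip^{t-1}+(y_i^t-y_i^{t-1})/\eta_i$ lies in $\frac{b_i}{u_i(\hat y_i)}\partial u_i(y_i^t)$. For an explicit buyer, we use here that a smooth piecewise-linear utility is linear. After rescaling by $u_i(\hat y_i)/u_i(y_i^t)=1+O(\rho_t)$, inequality (6) gives vectors
$$\pi_i\in\frac{b_i}{u_i(y_i^t)}\,\partial u_i(y_i^t)\qquad\text{with}\qquad|\pi_i-p^t|\le C\rho_t.$$
Also, $z(y^{t-1})-d^{t-1}$ lies in $\mathcal N_P(p^t)$, and it is within $C\rho_t$ of $z(y^t)$.

*An error bound.* Let $(p^*,y^*)\in S$ be nearest to $(p^t,y^t)$, and put $k_i=u_i(y_i^t)/u_i(y_i^*)$. Then $p^*\cdot y_i^t\ge b_ik_i$ and $\pi_i\cdot y_i^*\ge b_i/k_i$. Therefore
$$\sum_ib_i\Big(k_i+\frac1{k_i}-2\Big)\le-\sum_i(\pi_i-p^*)\cdot(y_i^t-y_i^*)\le C\rho_t\delta_t,$$
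where the last step uses monotonicity of $\mathcal N_P$. Thus $|k_i-1|\le C\sqrt{\rho_t\delta_t}$. The same computation, applied to two saddle points, shows that $u_i^*=u_i(y_i^*)$ is constant on $S$.

Consider the map
$$\mathcal T(p,y)=\Big(\big(\tfrac{b_i}{u_i^*}\partial u_i(y_i)-p\big)_i,\ \ \big(u_i(y_i)-u_i^*\big)_i,\ \ \mathcal N_P(p)-z(y)\Big).$$
Its graph is a finite union of polyhedra, and $\mathcal T^{-1}(0)=S$. For large $t$, Robinson's theorem gives $\delta_t\le C(\rho_t+\sqrt{\rho_t\delta_t})$. Hence $\delta_t\le C\rho_t$.

*Contraction.* Let $\mathcal E_t$ be the minimum of $E_t$ over $(p',y')\in S$. It decreases to zero, and (14) or (16) gives $\mathcal E_{t-1}-\mathcal E_t\ge\rho_t^2/8$. By concavity,
$$V^*-\mathcal L_t\le L(p^t,y^*)-L(p^t,y^t)\le\sum_i(\pi_i-p^t)\cdot(y_i^*-y_i^t)\le C\rho_t^2.$$
All other terms of $E_t$ at $(p^*,y^*)$ are $O(\rho_t^2)$, by (6) and the error bound. Thus $\mathcal E_t\le C(\mathcal E_{t-1}-\mathcal E_t)$ for large $t$.

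So $\mathcal E_t$ decays geometrically, and hence so does $Z_t$. Summing the step lengths proves the theorem. ∎

**Proof of Theorem 5.4(a).** By symmetry, $p_3=p_1$ and buyer 2 mirrors buyer 1. Buyer 1 never holds good 3. Write $p=(p_1,p_2)$, let $y=(y_1,y_2)$ be buyer 1's bundle, and put $v=(1,2)$ and $u=v\cdot y$. Define $q$ by $p=v+\gamma q$, and set
$$\omega=y_2-\tfrac12,\qquad\theta=2q_1-q_2,\qquad\zeta=q_1+q_2,\qquad I=30\omega^2+\theta^2.$$
Initially, $I=2.7$ and $\zeta=0$. We show by induction that the orbit stays in the region $\Omega=\{I\le4,\ |\zeta|\le2\}$. All implied constants below are absolute. Recall that $\kappa=\gamma\tau$ and $\tau=\gamma\eta$.

*Step 1: the equations of motion.* Suppose $p^{t-1}\cdot y^t=2$, where $p^{-1}=p^0$. In $\Omega$ we have $|\omega|<0.37$. So $y^t=(1-2\omega,\frac12+\omega)+O(\gamma)$ is bounded away from the axes.

The gradient step raises the cost of the bundle by $\eta(5+O(\gamma))$, while the price change alters it by $O(\kappa)$. So the budget binds in the next round too. The projection onto the budget line determines $\Delta=y^{t+1}-y^t$ through
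$$p_1\Delta_2-p_2\Delta_1=\frac{2\tau\theta}u,\qquad p\cdot\Delta=-(p^t-p^{t-1})\cdot y^t.$$
This gives $\Delta=O(\tau)$, so the nonnegativity constraints do not bind.

Define the polynomials
$$\varphi=\frac{4\zeta+\theta}6-\theta\omega,\qquad\psi=\frac{11}{20}\theta^2-\frac12\theta^2\omega+2\omega-12\omega^2.$$
We have $q_1=(\zeta+\theta)/3$ and $q_2=(2\zeta-\theta)/3$, and $q^{t+1}-q^t=\tau(y_1-1,\,2\omega)$. For $t\ge1$, expanding in $\gamma$ gives
$$u=2-\gamma\,q^{t-1}\cdot y^t=2-\gamma\varphi+O(\gamma^2),\qquad p\cdot\Delta=\kappa\big(\omega-6\omega^2+O(\gamma)\big),$$
$$\frac{2p_1}{u|p|^2}=\frac15\Big(1+\gamma\Big(\frac{11}{20}\theta-\frac12\theta\omega\Big)+O(\gamma^2)\Big).$$
Now use $y_1-1=u-2-2\omega$ and
$$|p|^2\Delta_2=p_1(p_1\Delta_2-p_2\Delta_1)+p_2\,(p\cdot\Delta).$$
We obtain
$$\begin{aligned}\omega^{t+1}-\omega^t&=\tfrac\tau5\big(\theta+\gamma\psi+O(\gamma^2)\big),\\ \theta^{t+1}-\theta^t&=\tau\big(-6\omega-2\gamma\varphi+O(\gamma^2)\big),\\ \zeta^{t+1}-\zeta^t&=\tau\big(-\gamma\varphi+O(\gamma^2)\big).\end{aligned}\tag{17}$$
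Consequently,
$$I^{t+1}-I^t=\kappa\big(12\omega\psi-4\theta\varphi+O(\gamma+\eta)\big).$$

*Step 2: averaging.* The operator $\mathcal D=\frac\theta5\partial_\omega-6\omega\,\partial_\theta$ generates a periodic linear flow that preserves $I$ and $\zeta$. For a polynomial $\chi$, let $\langle\chi\rangle$ be its mean along this flow.

The flow acts periodically on the polynomials of any bounded degree. Hence $\chi-\langle\chi\rangle=\mathcal D\tilde\chi$ for some polynomial $\tilde\chi$. By (17), along the orbit in $\Omega$,
$$\tilde\chi^{\,t+1}-\tilde\chi^{\,t}=\tau\big(\chi-\langle\chi\rangle+O(\gamma)\big).\tag{18}$$

Monomials that are odd in $\omega$ or in $\theta$ have mean zero. Also $\langle\omega^2\rangle=I/60$, $\langle\theta^2\rangle=I/2$ and $\langle\theta^2\omega^2\rangle=I^2/240$. Therefore
$$\langle12\omega\psi-4\theta\varphi\rangle=\frac{I(8-3I)}{120},\qquad\langle\varphi\rangle=\frac{2\zeta}3,\qquad\langle\psi\rangle=\frac{3I}{40}.$$

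Subtract from $I$ and from $\zeta$ the corresponding polynomials $\gamma\tilde\chi$. This produces $\hat I=I+O(\gamma)$ and $\hat\zeta=\zeta+O(\gamma)$, which satisfy
$$\hat I^{t+1}-\hat I^t=\kappa\Big(\frac{\hat I(8-3\hat I)}{120}+O(\gamma+\eta)\Big),\qquad\hat\zeta^{t+1}-\hat\zeta^t=\kappa\Big(-\frac{2\hat\zeta}3+O(\gamma)\Big).$$
For small $\gamma$ and $\eta$, these increments are small and point inward near the boundary of $\{2\le\hat I\le3,\ |\hat\zeta|\le1\}$. The orbit lies in this set at $t=1$, so it never leaves. This closes the induction and shows that $I\ge1.9$ forever.

*Step 3: the bias.* Let $T\ge C/\kappa$, so that $1/(\tau T)\le\gamma/C$. By (18), the time averages of $\chi$ and $\langle\chi\rangle$ differ by $O(\gamma)$. The excess demand for good 2 is $2\omega$. Its mean square is therefore at least $1.9/15-O(\gamma)\ge\frac1{10}$.

Summing the first line of (17) gives
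$$\bar\theta=-\frac3{40}\,\gamma\bar I+O(\gamma^2+\gamma/C)\le-\frac\gamma{10}$$
for small $\gamma$ and large $C$. Hence $|2\bar p_1-\bar p_2|=\gamma|\bar\theta|\ge\kappa/(10\eta)$.

Finally, let $y'$ give buyer 1 the bundle $(1-2\omega',\frac12+\omega')$, with $\omega'=\pm\frac12$, and give buyer 2 its mirror image. Each buyer then has its equilibrium utility, so
$$V(\bar p)\ge L(\bar p,y')=V^*+2\omega'(2\bar p_1-\bar p_2).$$
Choosing the sign of $\omega'$ proves the claim. ∎

**Proof of Theorem 5.4(b).** Start from prices $(6,6,6)$ and bundles $(\frac16,\frac16,0)$ and $(0,\frac16,\frac16)$. The steps are well defined by Lemma B.2. Only buyer 1 ever holds good 1, so $z_1(y^t)\le2/p_1^{t-1}-1$, and $p_1$ moves by at most $3\kappa$ per round.

Let $\kappa\le\frac1{12}$. Whenever $p_1^t\ge4.5$, it falls by at least $\kappa/2$ in the next round. So $p_1$ never reaches its upper bound, and
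$$\kappa T\,z_1(\bar y)\le p_1^{T+1}-p_1^1\le-\min\{\kappa T/2,\,1\}.$$
Let $p^*=(1,2,1)$ and $p'=(\frac12,2,1)$. Then
$$\operatorname{gap}(\bar p,\bar y)\ge L(p^*,\bar y)-L(p',\bar y)=-\frac{z_1(\bar y)}2\ge\min\Big\{\frac14,\frac1{2\kappa T}\Big\}.$$

If $T<C/\kappa$, this bound is a constant. Otherwise part (a) applies as well, and $\max\{\frac{\kappa}{10\eta},\frac1{2\kappa T}\}\ge c/\sqrt T$. This proves the last statement of the theorem. ∎
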